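\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\one}{\boldsymbol 1}

\begin{document}

\title{Quantum Readout Complexity on Arbitrary\\ Convex Classes of Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
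A quantum solver typically delivers copies of the state $q/\norm{q}_2$, and its user wants a number such as $\int\phi q\,\mathrm d\nu/\int q\,\mathrm d\nu$. Vence-Nogueira determined the optimal number of copies when $q$ lies in one small ball around a positive reference solution and the error tolerance is small. We solve the problem for every convex class $\C$ of real solutions, with no assumption of locality, positivity or finite measure. We introduce a regularized susceptibility $\chi_\C(b)$ and prove that the minimax error with $k$ copies and failure probability $\beta$ is
\[
 \Theta\Bigl(\inf_{b\geq0}\bigl\{b+\sqrt{\chi_\C(b)\log(1/\beta)/k}\bigr\}\Bigr),
\]
with universal constants. Two fixed yes/no measurements attain this error, and the lower bound allows all collective measurements. The copy law $\Theta(\chi\eps^{-2}\log(1/\beta))$ extends to balls of every radius, up to the whole positive cone. For nonnegative classes, we show that the two-state lower bound is attained once the tolerance is enlarged by a factor $1+\eta$. The price is a factor of order $\eta^{-2}$ in copies, and this order is optimal. The same susceptibility determines the cost of readout with coherent access.
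\end{abstract}

\section{Introduction}\label{sec:intro}

Quantum solvers for linear systems and differential equations store their answer in the amplitudes of a state~\cite{hhl,montanaro}. If the solution is a function $q$ on a measure space $(\Omega,\nu)$, then the delivered state and a typical requested output are
\begin{equation}\label{eq:task}
 x_q=\frac{q}{\norm{q}},\qquad
 F(q)=\frac{\int\phi q\,\mathrm d\nu}{\int q\,\mathrm d\nu},
\end{equation}
where $\norm{\cdot}$ is the norm of $L^2(\nu)$ and $\phi$ is known. When $q$ is a density, $F(q)$ may be the probability of a region or an expected payoff. The readout problem is to estimate $F(q)$ from copies of $x_q$.

Vence-Nogueira~\cite{vn} solved this problem locally. Suppose that $\nu$ is finite and $\abs\phi\leq1$. Fix a positive solution $p_0$ of unit mass, and put
\begin{equation}\label{eq:local}
 \chi_\phi(p)=\norm{p}^2\,\norm{\phi-F(p)}^2,\qquad
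 \chi_0=\chi_\phi(p_0),\qquad
 \kappa_0=\frac1{\sqrt{\nu(\Omega)}\,\norm{p_0}}.
\end{equation}
Theorem~1 of~\cite{vn} concerns the positive solutions with $\norm{x_q-x_{p_0}}\leq\kappa_0/4$. It states that error $\eps\leq\kappa_0\sqrt{\chi_0}/12$ and failure probability $\beta\leq1/3$ cost $\Theta(\chi_0\eps^{-2}\log(1/\beta))$ copies. The number $\chi_\phi(p)$ is called the susceptibility.

The radius $\kappa_0/4$ shrinks as the solution concentrates. For a solution concentrated on one of $D$ grid points, it is of order $D^{-1/2}$. The theorem therefore needs the most precise prior knowledge in the cases where readout is expensive. We ask what readout costs under the kinds of prior knowledge that numerical analysis usually supplies.

\subsection{What does the readout stage know in advance?}
An a priori estimate may say that $q$ is nonnegative, that its density or a Sobolev norm is bounded, that a moment is finite, or that certain averages have known values. A coarse simulation may place the state within a constant distance of a known vector. Each of these statements confines the unit-mass solution to a convex set, and so does any combination of them. We take an arbitrary known convex set $\C$ as the input class. The access model and the way of counting copies are those of~\cite{vn}.

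\subsection{A condition number for a whole class}
The largest value of $\chi_\phi$ on $\C$ does not determine the cost. A class can have large susceptibility and need no copies at all~\cite[Sec.~3.3]{vn}. On an unbounded domain $\chi_\phi$ can be infinite although the cost is finite.

Two changes to~\eqref{eq:local} give the right quantity. We replace $\phi-F(p)$ by the shortest vector that acts like it on $\C$, up to a bias $b$. We then maximize the two factors separately, one over the class and the other over the two extreme values of the target. The result is the regularized susceptibility $\chi_\C(b)$ of Section~\ref{sec:model}.

\subsection{What the main theorem shows}
Let $\eps^*(k,\beta;\C)$ be the least error that $k\geq2$ copies can guarantee on $\C$ with failure probability $\beta$. Theorem~\ref{thm:main} shows that, for every convex class,
\[
 \eps^*(k,\beta;\C)=\Theta\Biggl(\inf_{b\geq0}
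 \Biggl\{b+\sqrt{\frac{\chi_\C(b)\log(1/\beta)}{k}}\Biggr\}\Biggr),
 \qquad 0<\beta\leq1/3.
\]
The constants are universal. The class may have empty interior, its members may change sign, and $\nu$ may be infinite.

Theorem~\ref{thm:ball} evaluates the cost on balls of every radius. It contains the rate of~\cite[Theorem~1]{vn} as the case of a small radius, where it also covers every nontrivial tolerance. Theorem~\ref{thm:twopoint} determines how far the cost can exceed the two-state lower bound, and Theorem~\ref{thm:queries} treats coherent access. Section~\ref{sec:applications} gives two applications, one of them with a rate slower than $\eps^{-2}$. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Relation to prior work}
The problem, the susceptibility $\chi_\phi$, and the use of two fixed settings come from~\cite{vn}. For general classes, that paper gives lower bounds from pairs of states~\cite[Proposition~2 and Corollary~1]{vn}. Its matching results assume that the class lies in the small ball and contains suitable pairs. Its extension to signed and complex states is also local.

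Our theorems follow a classical pattern. Donoho and Liu~\cite{donoho-liu} showed that two-point testing governs the estimation of a linear functional over a convex set of distributions, using a binary search over tests. Donoho~\cite{donoho} connected the Gaussian version of this problem with optimal recovery and affine estimators. Juditsky and Nemirovski~\cite{jn09,jn20} extended these ideas to further observation schemes and to linear-fractional targets. We borrow both the duality and the binary search from this literature.

These results require the parameter of the observation to depend affinely on the unknown. In quantum estimation, Seshadri et al.~\cite{seshadri} apply the Juditsky--Nemirovski method to functionals linear in the density operator, for a prescribed measurement. Asymptotic minimax results for such functionals appear in~\cite{bgn,lahiry}, and finite-sample testing bounds in~\cite{meyer}. In our problem the map $q\mapsto x_q$ is not affine, and the admissible states do not form a convex set. Mixtures of admissible states can be much harder to distinguish than any two of them. Theorem~\ref{thm:twopoint}(ii) shows that this happens even for convex $\C$.

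The new step is to add the same concentrated solution to both members of a pair. Convexity keeps the sums admissible, and the common summand makes their normalized states close. This turns obstructions to linear estimation into hard pairs of pure states.

\section{Convex classes and their condition number}\label{sec:model}

Let $\nu$ be $\sigma$-finite with $L^2(\nu)$ separable, and let $\phi$ be real and measurable. A \emph{solution} is a real function $q\in L^1(\nu)\cap L^2(\nu)$ with $\phi q\in L^1(\nu)$ and positive mass $Z(q)=\int q\,\mathrm d\nu$. Rescaling $q$ by a positive number changes neither quantity in~\eqref{eq:task}.

A \emph{convex class} is a nonempty convex set $\C$ of unit-mass solutions on which $F$ is bounded. Rescaling the members of any convex set of solutions to unit mass gives a convex set, so the normalization loses nothing. Write
\begin{equation}
 \begin{gathered}
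 \K=\{\lambda p:\lambda>0,\ p\in\C\},\qquad s=\sup_{p\in\C}\norm p\in(0,\infty],\\
 F_-=\inf_\C F,\qquad F_+=\sup_\C F,\qquad R=F_+-F_-.
 \end{gathered}
\end{equation}
The cone $\K$ is closed under addition.

A protocol knows $\nu$, $\phi$ and $\C$, and may apply any measurement to copies of $x_p$. Let $K^*(\eps,\beta;\C)$ be the least $k$ for which some protocol, never using more than $k$ copies, returns an estimate $T$ with
\[
 \sup_{p\in\C}\PP_p\bigl[\abs{T-F(p)}>\eps\bigr]\leq\beta.
\]
The minimax error is $\eps^*(k,\beta;\C)=\inf\{\eps>0:K^*(\eps,\beta;\C)\leq k\}$. If $\eps\geq R/2$, the midpoint of $[F_-,F_+]$ is a valid answer and $K^*=0$. Throughout, $0<\beta\leq1/3$ and
\[
 \ell(\beta):=\log\frac1{4\beta(1-\beta)}\geq\frac1{10}\log\frac1\beta.
\]

For $b\geq0$, define the \emph{regularized susceptibility}
\begin{equation}\label{eq:chi}
 \chi_\C(b)=s^2\max_{t\in\{F_-,F_+\}}\
 \min\Bigl\{\norm g^2:\ \abs{F(p)-t-\ip gp}\leq b\ \text{ for all }p\in\C\Bigr\}.
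\end{equation}
Here $g$ ranges over real $L^2(\nu)$, and we use $\min\emptyset=\infty$ and $\infty\cdot0=0$. Each feasible set is closed and convex, so the minimum is attained whenever that set is nonempty. The function $\chi_\C$ is nonincreasing, and it vanishes exactly when $b\geq R$.

If $\phi-t\in L^2(\nu)$, then $g=\phi-t$ is feasible with zero bias, and~\eqref{eq:chi} takes the form of~\eqref{eq:local}. Prior knowledge helps by making shorter vectors feasible. Smoothness allows high frequencies of $\phi$ to be discarded, a moment bound allows its tails to be discarded, and exactly known averages can be subtracted.

We also use the least angle between separated solutions. With $\angle(q,q')=\arccos\ip{x_q}{x_{q'}}$, put
\begin{equation}\label{eq:theta}
 \theta(\eps)=\inf\bigl\{\angle(q,q'):q,q'\in\K,\ \abs{F(q)-F(q')}>2\eps\bigr\},
 \qquad 0<\eps<R/2.
\end{equation}
For nonnegative classes, the fidelity modulus of~\cite[Sec.~3.3]{vn} equals $-2\log\cos\theta(\eps)$.

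\section{Sharp global copy complexity}\label{sec:copies}

\begin{theorem}[Minimax readout on every convex class]\label{thm:main}
Let $\C$ be a convex class, $\eps>0$ and $0<\beta\leq1/3$. For every $0\leq b<\eps/2$,
\begin{equation}\label{eq:main}
 \frac{\chi_\C(65\eps)}{(66\eps)^2}\,\ell(\beta)
 \;\leq\; K^*(\eps,\beta;\C)\;\leq\;
 2\left\lceil\frac{\chi_\C(b)}{(\eps/2-b)^2}\log\frac4\beta\right\rceil.
\end{equation}
The upper bound uses two fixed single-copy measurements, each defined by a rank-one projector. Consequently, for every $k\geq2$,
\begin{equation}\label{eq:accuracy}
 \frac{B}{274}\leq\eps^*(k,\beta;\C)\leq6B,
 \qquad
 B=\inf_{b\geq0}\Biggl\{b+\sqrt{\frac{\chi_\C(b)\log(1/\beta)}{k}}\Biggr\}.
\end{equation}
\end{theorem}

\subsection{Two yes/no measurements are enough}
Let $g_-$ and $g_+$ be the minimizers in~\eqref{eq:chi} for $t=F_-$ and $t=F_+$. Up to the bias, $\abs{\ip{g_\pm}p}$ is the distance from $F(p)$ to the endpoint $F_\pm$. The state carries both distances, divided by the same unknown factor $\norm p$.

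Measure the projector onto each of $g_-$ and $g_+$ on $n$ copies, and let $N_\pm$ count the positive outcomes. Return
\begin{equation}\label{eq:estimator}
 T=F_-+R\,\frac{Y_-}{Y_-+Y_+},\qquad Y_\pm=\norm{g_\pm}\sqrt{N_\pm/n},
\end{equation}
or $T=F_-$ if both counts vanish. The unknown factor cancels in the ratio. Both distances are nonnegative, so no sign has to be recovered.

\subsection{Why no measurement does better}
The converse rests on the following duality statement. If separated solutions always have well-separated states, then short vectors $g_\pm$ exist.

\begin{proposition}[Short vectors or hard pairs]\label{prop:dual}
Let $\C$ be a convex class and $0<\eps<R/2$. If $\theta(\eps)>0$, then $s<\infty$ and
\[
 \chi_\C(65\eps)\leq\left(\frac{65\eps}{\theta(\eps)}\right)^2.
\]
\end{proposition}

By the Hahn--Banach theorem, the only obstruction to a short $g$ is a difference $q-q'$ of admissible solutions that is small in $L^2$ but has a large integral against $\phi-t$. Such a pair need not be hard. Its members may have small norm, and their masses may differ. Adding a solution of nearly maximal norm to both members removes the first difficulty. Adding a further solution whose target value is near $t$ removes the second. Helstrom's bound then converts the resulting pair into the lower bound of~\eqref{eq:main}.

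\subsection{Neighborhoods of every radius}
On balls the regularization can be dropped, and the copy bounds match at the same tolerance. Let $\nu$ be finite, let $\abs\phi\leq1$ be nonconstant, and let $p_0>0$ have unit mass. For $0<\rho\leq\pi/2$, put
\[
 \N_\rho=\{p\in L^2(\nu):p>0,\ Z(p)=1,\ \angle(p,p_0)\leq\rho\},
 \qquad \chi_\rho=\sup_{p\in\N_\rho}\chi_\phi(p).
\]
This class is convex, and $\N_{\pi/2}$ contains every positive unit-mass solution. Below, $R$ denotes the range of $F$ on $\N_\rho$.

\begin{theorem}[Balls of arbitrary radius]\label{thm:ball}
For $0<\rho\leq\pi/2$, $0<\eps\leq R/5$ and $0<\beta\leq1/3$,
\begin{equation}\label{eq:ball}
 K^*(\eps,\beta;\N_\rho)=\Theta\!\left(\frac{\chi_\rho}{\eps^2}\log\frac1\beta\right)
\end{equation}
with universal constants. The value $\chi_\rho$ is finite for every $\rho<\pi/2$. If $\rho\leq\kappa_0/2$, then $\chi_0\leq\chi_\rho\leq16\chi_0$, and~\eqref{eq:ball} holds for every $0<\eps<R/2$.
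\end{theorem}

The neighborhood of~\cite{vn} has $\rho=2\arcsin(\kappa_0/8)$, and on it $R/2>\kappa_0\sqrt{\chi_0}/12$. The last assertion therefore includes the whole range of~\cite[Theorem~1]{vn}. On that neighborhood our upper bound is $2\lceil13\chi_0\eps^{-2}\log(4/\beta)\rceil$. This lowers the coefficient of $\chi_0\eps^{-2}\log(1/\beta)$ from $1728$ to $26$.

For large radii some restriction on $\eps/R$ is necessary. Section~\ref{sec:applications} shows that $1/5$ cannot be replaced by a constant above $1/4$.

\section{How tight is the two-state bound?}\label{sec:twopoint}

Theorem~\ref{thm:main} matches upper and lower bounds up to a constant factor in the tolerance. For nonnegative solutions, adaptive measurements bring this factor arbitrarily close to one. The benchmark is the two-state bound, which for $\eps<R/4$ reads
\begin{equation}\label{eq:benchmark}
 K^*(\eps,\beta;\C)\geq\frac{\log(1/\beta)}{20\,\theta(\eps)^2}.
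\end{equation}

\begin{theorem}[Attainability of the two-state bound]\label{thm:twopoint}
\leavevmode
\begin{enumerate}
\item[(i)] There is a universal $C$ such that, for every convex class of nonnegative solutions and all $0<\eps<R/2$, $0<\eta\leq1$ and $0<\beta\leq1/3$,
\[
 K^*\bigl((1+\eta)\eps,\beta;\C\bigr)\leq\frac{C\log(1/\beta)}{\eta^2\,\theta(\eps)^2}.
\]
Adaptive single-copy measurements with three outcomes suffice.
\item[(ii)] For every $0<\eta\leq1/4$ there are finite-dimensional convex classes of nonnegative solutions and tolerances $\eps$ with
\[
 K^*\bigl((1+\eta)\eps,1/3;\C\bigr)\geq\frac1{91^2\,\eta^2\,\theta(\eps)^2},
\]
and the left side can be made arbitrarily large.
\end{enumerate}
\end{theorem}

Thus the order $\eta^{-2}$ is optimal. Letting $\eta\to0$ in (ii) also shows that no bound $K^*(\eps,1/3;\C)\leq C/\theta(\eps)^2$ holds for all convex classes. The enlargement of the tolerance is a feature of the problem.

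For (i), we separate the convex hulls of the states in two level sets of $F$ and run a binary search. For (ii), we build two families of nearly orthogonal states whose $k$-copy averages almost coincide. Taken without their convex hull, these families need arbitrarily many copies although every separated pair has overlap at most $1/16$. Convexity therefore cannot be dropped from (i).

\section{Readout with coherent access}\label{sec:queries}

Suppose that $L^2(\nu)$ is finite-dimensional and that a protocol can apply controlled $U$ and $U^\dagger$, where $U\ket0=x_p$. As in~\cite{vn}, it must succeed for every such unitary. Let $T^*(\eps,\beta;\C)$ be the least sufficient number of calls.

\begin{theorem}[Coherent query complexity]\label{thm:queries}
There are universal $c,C>0$ such that, for every convex class, $\eps>0$ and $0<\beta\leq1/3$,
\[
 c\,\frac{\sqrt{\chi_\C(130\eps)}}{\eps}\log\frac1\beta
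 \leq T^*(\eps,\beta;\C)\leq
 C\,\frac{\sqrt{\chi_\C(\eps/4)}}{\eps}\log\frac1\beta.
\]
On $\N_\rho$, for $\eps\leq R/10$, we have $T^*=\Theta(\sqrt{\chi_\rho}\,\eps^{-1}\log(1/\beta))$.
\end{theorem}

Theorem~3 of~\cite{vn} gives matching bounds on the small ball at constant confidence. Our lower bound also captures the factor $\log(1/\beta)$. We obtain it by the trigonometric polynomial method used for phase estimation in~\cite{mande}. Liu and Wang~\cite{liu-wang} prove bounds of the same form for fidelity and trace distance estimation.

\section{Applications: readout without a reference state}\label{sec:applications}

We consider a positive linear-system solution about which nothing else is known, and a probability density on the whole space with a moment bound. Neither class lies in a neighborhood of the kind treated in~\cite{vn}.

\begin{proposition}[Two global rates]\label{prop:examples}
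Let $0<\beta\leq1/3$.
\begin{enumerate}
\item[(a)] Take a finite grid with weights $\nu_i>0$ and total weight $W$. Let $\C$ consist of all positive unit-mass vectors, let $\abs{\phi_i}\leq1$, and put $R=\max_i\phi_i-\min_i\phi_i$. For $0<\eps\leq R/5$,
\[
 K^*(\eps,\beta;\C)=\Theta\!\left(\frac{W}{\min_i\nu_i}\,\frac{R^2}{\eps^2}\log\frac1\beta\right).
\]
\item[(b)] Take Lebesgue measure on $\R^d$, $\phi=\one_{\{y_1>0\}}$ and $m>0$. Let $\C$ consist of the probability densities with $\norm p\leq S$ and $\int\abs y^mp(y)\,\mathrm dy\leq1$. For $S\geq S_0(d,m)$ and $0<\eps\leq1/6$,
\[
 K^*(\eps,\beta;\C)=\Theta\!\left(S^2\,\eps^{-2-d/m}\log\frac1\beta\right),
\]
with constants depending only on $d$ and $m$.
\end{enumerate}
\end{proposition}

Appendix~B.4 of~\cite{vn} shows that a ball of states on an infinite measure space can have infinite cost. Part (b) shows that a moment bound restores a finite cost and changes the exponent of $\eps$.

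Part (a) also illustrates how abruptly the cost can depend on the tolerance. Use counting measure on $D$ points and $\phi=(1,-1,0,\dots,0)$, so that $R=2$. At $\eps=2/5$ the cost is of order $D\log(1/\beta)$. For $\eps>1/2$, it suffices to return $\pm1/2$ according to the sign of $F$. Either answer is valid when $\abs F\leq\eps-1/2$. Otherwise the first two amplitudes differ by more than $\eps-1/2$, because $\norm p\leq1$. By Lemma~\ref{lem:counts} below, $O((\eps-1/2)^{-2}\log(1/\beta))$ copies then find the sign, whatever the value of $D$.

\section{Discussion and conclusions}\label{sec:discussion}

For convex prior knowledge, the minimax readout error is determined up to a universal factor by one norm bound and two convex minimization problems. The minimizers are the two vectors to be measured. No collective or adaptive strategy improves the error by more than a constant factor. The local law of~\cite{vn} is the case in which the class is a small ball and bias gives no advantage.

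Some limits remain. Our measurements depend on the class, while the two local settings of~\cite{vn} depend only on $\nu$ and $\phi$. We count copies and do not bound the work needed to compute or implement the measurements. We have not treated complex amplitudes, and Theorem~\ref{thm:twopoint}(i) uses nonnegativity. Finally, Theorem~\ref{thm:twopoint}(ii) shows that a formula for $K^*$ at exactly the tolerance $\eps$, valid for all convex classes, must involve more than $\theta(\eps)$.

\appendix
\section{Proofs}\label{app:proofs}

We first collect the elementary facts that are used repeatedly. The results are then proved in the order in which they were stated.

\subsection{Angles and counts}

\begin{lemma}[Angles]\label{lem:angles}
Let $\C$ be a convex class, $0<\eps<R/2$, $\theta=\theta(\eps)$ and $y,y'\in\K$.
\begin{enumerate}
\item[(a)] If the segment from $y$ to $y'$ has norm at least $\lambda>0$ everywhere, then $\angle(y,y')\leq\norm{y-y'}/\lambda$.
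\item[(b)] If $\abs{F(y)-F(y')}>2m\eps$ for an integer $m\geq1$, then $\angle(y,y')\geq m\theta$.
\item[(c)] If $\theta<\pi/2$, then $K^*(\eps,\beta;\C)\geq\ell(\beta)/\tan^2\theta$. In particular, $K^*=\infty$ if $\theta=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The segment lies in $\K$ and avoids the origin. Its radial projection onto the unit sphere is the great-circle arc from $x_y$ to $x_{y'}$, and this arc lies in $\K$. The projection multiplies lengths by at most $1/\lambda$, which proves (a). For (b), cut the arc into $m$ equal parts. The target changes by more than $2\eps$ across one part, and that part has length at least $\theta$.

Part (c) is the standard testing argument~\cite{vn,meyer}. A successful $k$-copy protocol distinguishes any separated pair with error at most $\beta$. If the pair has angle $\alpha<\pi/2$, Helstrom's bound~\cite{helstrom} gives $1-2\beta\leq\sqrt{1-\cos^{2k}\alpha}$. Hence $\ell(\beta)\leq k\log(1+\tan^2\alpha)\leq k\tan^2\alpha$. Let $\alpha$ tend to $\theta$.
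\end{proof}

For a nonnegative class and $\eps<R/4$, part (b) with $m=2$ gives $\theta\leq\pi/4$. Then $\tan^2\theta\leq2\theta^2$, and part (c) gives~\eqref{eq:benchmark}.

\begin{lemma}[Square roots of counts]\label{lem:counts}
If $N$ is binomial with parameters $n$ and $a$, then for every $\delta>0$,
\begin{equation}\label{eq:okamoto}
 \PP\bigl[\abs{\sqrt{N/n}-\sqrt a}\geq\delta\bigr]\leq2e^{-n\delta^2}.
\end{equation}
For a known real unit vector $h$, there is a three-outcome measurement with the following property. From $n$ copies of any nonnegative unit vector $x$, it gives $Y$ with $\PP[\abs{Y-\ip hx}\geq\delta]\leq4e^{-n\delta^2/2}$.
\end{lemma}
\begin{proof}
Inequality~\eqref{eq:okamoto} is due to Okamoto~\cite{okamoto}. It follows from Chernoff's bound, since the binary relative entropy of $a'$ with respect to $a$ is at least $(\sqrt{a'}-\sqrt a)^2$.

Write $h=h^+-h^-$ with $h^\pm\geq0$ of disjoint support. Measure the projectors onto $h^+$, onto $h^-$, and onto the remaining space, omitting a part that is zero. With counts $N^\pm$, put
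\[
 Y=\norm{h^+}\sqrt{N^+/n}-\norm{h^-}\sqrt{N^-/n}.
\]
Both overlaps $\ip{h^\pm}x$ are nonnegative, and $\norm{h^+}+\norm{h^-}\leq\sqrt2$. Apply~\eqref{eq:okamoto} to each count with tolerance $\delta/\sqrt2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Minimax readout on every convex class}

\subsubsection{Achievability}
We may assume that $R>2\eps$ and $\chi:=\chi_\C(b)<\infty$. Since $b<R$, the minimizers $g_\pm$ are nonzero. Hence $s<\infty$ and $s\norm{g_\pm}\leq\sqrt\chi$. Put
\[
 \delta=\frac{\eps/2-b}{\sqrt\chi},\qquad n=\bigl\lceil\delta^{-2}\log(4/\beta)\bigr\rceil.
\]
Fix $p\in\C$. By~\eqref{eq:okamoto}, with probability at least $1-\beta$ both statistics in~\eqref{eq:estimator} satisfy
\begin{equation}\label{eq:good}
 \bigl|Y_\pm-\abs{\ip{g_\pm}{x_p}}\bigr|\leq\delta\norm{g_\pm}.
\end{equation}
Let $u=F(p)-F_-\in[0,R]$. Feasibility of $g_\pm$ shows that $\abs{\ip{g_-}p}$ is within $b$ of $u$, and that $\abs{\ip{g_+}p}$ is within $b$ of $R-u$. Multiplying~\eqref{eq:good} by $\norm p\leq s$ gives
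\[
 \norm pY_-=u+e_-,\qquad\norm pY_+=R-u+e_+,\qquad\abs{e_\pm}\leq\eps/2.
\]
Therefore
\[
 \abs{T-F(p)}=\frac{\abs{(R-u)e_--ue_+}}{R+e_-+e_+}
 \leq\frac{R\,\eps/2}{R-\eps}\leq\eps.
\]
This proves the upper bound in~\eqref{eq:main}.

\subsubsection{Proof of Proposition~\ref{prop:dual}: Short vectors or hard pairs}
Write $\theta=\theta(\eps)>0$.

\paragraph{The class is bounded.}
Fix $p,p'\in\C$ and $\lambda>0$ with $\abs{F(p)-F(p')}>2\eps(1+\lambda)$. For every $p_1\in\C$, the solutions $p+\lambda p_1$ and $p'+\lambda p_1$ have targets more than $2\eps$ apart. By Lemma~\ref{lem:angles}(a), their angle tends to zero as $\norm{p_1}\to\infty$. Thus $\theta>0$ forces $s<\infty$.

\paragraph{Small differences have small integrals.}
Let $\K_0=\K\cup\{0\}$ and $L_t(f)=\int(\phi-t)f\,\mathrm d\nu$. We claim that
\begin{equation}\label{eq:claim}
 \abs{L_{F_\pm}(f)}\leq65\eps
\end{equation}
whenever $f=q-q'$ with $q,q'\in\K_0$, $Z(q)+Z(q')\leq1$ and $\norm f<\theta s$.

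Choose $p_1\in\C$ with $3\norm{p_1}-2s>\norm f/\theta$. Let $p\in\C$ be arbitrary, and for $j\in\{0,1\}$ define
\[
 y_j=q+3p_1+jp,\qquad y_j'=q'+3p_1+jp,\qquad t_j=F(y_j').
\]
Every point of the segment from $y_j$ to $y_j'$ is $3p_1$ plus an element of $\K_0$ of mass at most $2$. Its norm is therefore at least $3\norm{p_1}-2s$. Lemma~\ref{lem:angles}(a) gives $\angle(y_j,y_j')<\theta$, so $\abs{F(y_j)-t_j}\leq2\eps$. Since $L_{t_j}(y_j')=0$, we have $L_{t_j}(f)=Z(y_j)(F(y_j)-t_j)$. Hence
\begin{equation}\label{eq:anchored}
 Z(y_j')\,\abs{L_{t_j}(f)}\leq2\eps\,Z(y_j)Z(y_j')\leq2\eps\,(7/2+j)^2.
\end{equation}
The identity $y_1'-y_0'=p$ gives
\[
 Z(y_1')-Z(y_0')=1,\qquad Z(y_1')t_1-Z(y_0')t_0=F(p).
\]
The function $t\mapsto L_t(f)$ is affine, so
\[
 L_{F(p)}(f)=Z(y_1')L_{t_1}(f)-Z(y_0')L_{t_0}(f).
\]
By~\eqref{eq:anchored}, this has absolute value at most $2\eps(81/4+49/4)=65\eps$. Letting $F(p)$ tend to $F_\pm$ proves~\eqref{eq:claim}.

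\paragraph{Duality.}
On the real vector space $V=\K_0-\K_0$, define the seminorm
\[
 \abs f_V=\inf\{Z(q)+Z(q'):f=q-q',\ q,q'\in\K_0\}.
\]
Fix $t\in\{F_-,F_+\}$. By~\eqref{eq:claim} and homogeneity, the functional $(f,f)\mapsto L_t(f)$ on the diagonal of $V\times L^2(\nu)$ is dominated by the seminorm
\[
 (f,h)\longmapsto65\eps\max\Bigl\{\abs f_V,\ \frac{\norm h}{\theta s}\Bigr\}.
\]
The Hahn--Banach theorem gives a dominated linear extension $\widetilde L$ to $V\times L^2(\nu)$. By the Riesz theorem, $\widetilde L(0,h)=\ip gh$ for some $g$ with $\norm g\leq65\eps/(\theta s)$. Every $p\in\C$ has $\abs p_V\leq1$, so
\[
 \abs{F(p)-t-\ip gp}=\abs{\widetilde L(p,0)}\leq65\eps.
\]
Thus $g$ is feasible in~\eqref{eq:chi} with $b=65\eps$, which proves the proposition.\qed

\subsubsection{Optimality}
If $\chi_\C(65\eps)=0$, there is nothing to prove. Otherwise $R>65\eps$, and Lemma~\ref{lem:angles}(b) with $m=32$ gives $\theta=\theta(\eps)\leq\pi/32$. If $\theta=0$, then $K^*=\infty$. If $\theta>0$, then $\tan\theta\leq(66/65)\theta$, and Lemma~\ref{lem:angles}(c) and Proposition~\ref{prop:dual} give
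\[
 K^*(\eps,\beta;\C)\geq\Bigl(\frac{65}{66}\Bigr)^2\frac{\ell(\beta)}{\theta^2}
 \geq\frac{\chi_\C(65\eps)}{(66\eps)^2}\,\ell(\beta).
\]

\subsubsection{The minimax error}
Suppose that $K^*(\eps,\beta;\C)\leq k$. Taking $b=65\eps$ in the definition of $B$ and using the lower bound gives $B\leq(65+66\sqrt{10})\eps\leq274\eps$.

Conversely, let $\eps>6B$. Some $b\geq0$ then satisfies $\eps/2-b>3\sqrt{\chi_\C(b)\log(1/\beta)/k}$. Since $\log(4/\beta)\leq3\log(1/\beta)$, the upper bound in~\eqref{eq:main} is at most $2\lceil k/3\rceil$. This is at most $k$ for $k\geq2$, which completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:ball}: Balls of arbitrary radius}\label{app:ball}

Rescaling $\nu$ changes neither the experiment nor $\chi_\phi$, so assume $\nu(\Omega)=1$. Write $x_0=x_{p_0}$ and $\mu_0=F(p_0)$. Then $\kappa_0=Z(x_0)\leq1$ and $s\geq1$. Put
\[
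 w=\phi-\mu_0,\qquad \psi(t)=\norm{\phi-t},\qquad
 \sigma=\max\{\psi(F_-),\psi(F_+)\},\qquad
 \xi=\frac{\sin\rho}{\kappa_0+\sin\rho}.
\]
Note that $\norm w=\kappa_0\sqrt{\chi_0}$. The function $\psi$ is convex and $1$-Lipschitz, and $\psi(t)+\psi(t')\geq\abs{t-t'}$. In particular, $R/2\leq\sigma\leq\norm w+R$.

\paragraph{The susceptibility and the upper bound.}
We first show that
\begin{equation}\label{eq:ssigma}
 \chi_\rho\leq s^2\sigma^2\leq36\chi_\rho.
\end{equation}
The first inequality follows from convexity of $\psi$. For the second, fix $p_1\in\N_\rho$ and let $p$ vary over $\N_\rho$. The solutions $(p_1+p)/2$ have norm at least $\norm{p_1}/2$. Their targets fill an interval $I\subseteq[F_-,F_+]$ of length $R/2$. Hence $\sup_I\psi\geq R/4$ and $\sigma\leq\sup_I\psi+R/2\leq3\sup_I\psi$. This gives $\chi_\rho\geq\norm{p_1}^2\sigma^2/36$, and~\eqref{eq:ssigma} follows.

Choosing $g=\phi-F_\pm$ shows that $\chi_{\N_\rho}(0)\leq s^2\sigma^2$. Theorem~\ref{thm:main} with $b=0$ now gives
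\begin{equation}\label{eq:ball-upper}
 K^*\leq2\bigl\lceil4s^2\sigma^2\eps^{-2}\log(4/\beta)\bigr\rceil.
\end{equation}
For $\eps<R/2$ we have $s\sigma>\eps$, so the ceiling costs only a constant factor.

If $\rho<\pi/2$, choose $\lambda>0$ with $\norm{(x_0-\lambda)^+}\leq\frac12\cos\rho$. Every unit vector $x\in\K$ satisfies $\cos\rho\leq\ip{x_0}x\leq\lambda Z(x)+\frac12\cos\rho$. Thus $s\leq2\lambda/\cos\rho$, and $\chi_\rho$ is finite.

\paragraph{The range of the target.}
If $y\geq0$ and $\norm y\leq\sin\rho$, then $x_0+y\in\K$. Indeed, its angle with $x_0$ is acute and has sine at most $\norm y$. Following~\cite{vn}, take $y=\sin\rho\,w^\pm/\norm{w^\pm}$, where $w^\pm$ are the positive and negative parts of $w$. Both parts are nonzero, because $\phi$ is nonconstant and $\ip w{x_0}=0$. The two choices move $F$ away from $\mu_0$ in opposite directions, by at least $\xi\norm{w^\pm}$. Consequently,
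\begin{equation}\label{eq:range}
 R\geq\xi\norm w,\qquad \xi\sigma\leq2R.
\end{equation}

In both regimes of the theorem we will show that
\begin{equation}\label{eq:ball-theta}
 \theta(\eps)\leq\min\Bigl\{1,\ \frac{C\eps}{s\sigma}\Bigr\}
\end{equation}
for a universal $C$. Together with~\eqref{eq:ssigma} and Lemma~\ref{lem:angles}(c), this gives the lower bound.

\paragraph{Small radii.}
Let $\rho\leq\kappa_0/2$ and $r=2\sin(\rho/2)\leq\rho$. Every unit vector $x\in\K$ has $\norm{x-x_0}\leq r$. Hence $Z(x)\geq\kappa_0-r$ and
\[
 \abs{F(x)-\mu_0}=\frac{\abs{\ip w{x-x_0}}}{Z(x)}\leq\frac{r\norm w}{\kappa_0-r}.
\]
It follows that $s\leq(\kappa_0-r)^{-1}$ and
\begin{equation}\label{eq:small}
 s^2\sigma^2\leq(1-r/\kappa_0)^{-4}\chi_0\leq16\chi_0.
\end{equation}
Also $\xi\geq\rho/(3\kappa_0)$, so $\rho s\sigma\leq6\xi\sigma\leq12R$. For $\eps<R/2$, let $m$ be the largest integer with $2m\eps<R$. Then $m\geq1$ and $m\geq R/(4\eps)$. All angles in $\K$ are at most $2\rho\leq1$, so Lemma~\ref{lem:angles}(b) gives $\theta(\eps)\leq2\rho/m\leq96\eps/(s\sigma)$. This proves~\eqref{eq:ball-theta}.

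The neighborhood of~\cite{vn} has $r=\kappa_0/4$. There $\sin\rho>\kappa_0/5$, so~\eqref{eq:range} gives $R>\kappa_0\sqrt{\chi_0}/6$. Equations~\eqref{eq:ball-upper} and~\eqref{eq:small} give the constant $4(4/3)^4<13$ quoted after the theorem.

\paragraph{Arbitrary radii.}
Let $\eps\leq R/5$ and $M=100$. We construct $q,q'\in\K$ with
\begin{equation}\label{eq:pair}
 Z(q),Z(q')\geq1,\qquad\abs{F(q)-F(q')}\geq0.45R,\qquad\norm{q-q'}\leq6M^5\xi.
\end{equation}

Suppose first that $\sin\rho\geq M^2\kappa_0$, so that $\xi\geq1/2$. Let $a=\int\phi\,\mathrm d\nu$, and choose $p\in\N_\rho$ with $\abs{F(p)-a}\geq0.49R$. Set
\[
 q=p+p_0/M,\qquad q'=q+M\one.
\]
The function $p_0/M+M\one$ is a positive multiple of $x_0+M^2\kappa_0\one\in\K$, so $q'\in\K$. We have $\abs{F(q)-a}\geq0.48R$ and
\[
 \abs{F(q')-F(q)}=\frac{M}{M+1+1/M}\,\abs{F(q)-a}\geq0.45R.
\]
Finally, $\norm{q-q'}=M\leq2M\xi$.

Suppose next that $\sin\rho<M^2\kappa_0$. Then $\rho\leq\frac\pi2\xi(\kappa_0+\sin\rho)\leq2M^2\xi\kappa_0$. Choose a unit vector $x\in\K$ with $\abs{F(x)-\mu_0}\geq0.49R$. Its mass $\kappa=Z(x)$ is at most $\kappa_0+\rho\leq3M^2\kappa_0$. Put
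\[
 u=\min\{1,M\kappa/\kappa_0\},\qquad x'=(1-u)x+ux_0.
\]
The term $ux_0$ carries a fraction at least $M/(M+1)$ of the mass of $x'$, so $\abs{F(x')-F(x)}\geq0.45R$. Moreover,
\[
 Z(x')\geq u\kappa_0\geq\frac{\kappa}{3M^2},\qquad
 \norm{x-x'}\leq u\rho\leq2M^3\kappa\xi.
\]
Multiplying $x$ and $x'$ by $3M^2/\kappa$ gives~\eqref{eq:pair}.

Now add $p_1/50$ to both $q$ and $q'$, where $p_1\in\N_\rho$. Each target moves by at most $R/50$, so the gap still exceeds $2R/5$. By positivity, the segment between the sums has norm at least $\norm{p_1}/50$. Their angle is therefore at most $300M^5\xi/\norm{p_1}$. Apply Lemma~\ref{lem:angles}(b) with $m=\lfloor R/(5\eps)\rfloor\geq R/(10\eps)$, and let $\norm{p_1}$ tend to $s$. With~\eqref{eq:range}, this gives $\theta(\eps)\leq6000M^5\eps/(s\sigma)$. Since $\eps<R/4$, we also have $\theta(\eps)\leq\pi/4$. This proves~\eqref{eq:ball-theta} and the theorem.\qed

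\subsection{Proof of Theorem~\ref{thm:twopoint}: Attainability of the two-state bound}

\subsubsection{Separating the convex hulls}
An average of unit vectors can have very small norm. A lower bound on angles therefore does not immediately separate convex hulls. The next lemma supplies the separation, at the price of a wider gap in the target.

\begin{lemma}[Hull separation]\label{lem:hull}
Let $\C$ be a convex class of nonnegative solutions. Let $u>0$ and $F_-<t<t'<F_+$, with $t'-t=2\eps(1+u)$. Put
\[
 \mathcal A=\{x_p:p\in\C,\ F(p)\leq t\},\qquad \mathcal B=\{x_p:p\in\C,\ F(p)\geq t'\}.
\]
Then $\dist(\conv\mathcal A,\conv\mathcal B)\geq u\,\theta(\eps)/4$.
\end{lemma}
\begin{proof}
Let $\bar x\in\conv\mathcal A$ and $\bar y\in\conv\mathcal B$. Both lie in $\K$, with $F(\bar x)\leq t$ and $F(\bar y)\geq t'$. Put $G=t'-t$ and consider the linear functionals
\[
 U(q)=\int(\phi-t)q\,\mathrm d\nu,\qquad V(q)=\int(t'-\phi)q\,\mathrm d\nu,\qquad U+V=GZ.
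\]
Replacing $\phi$ by $-\phi$ exchanges $\mathcal A$ with $\mathcal B$ and $U$ with $V$. We may therefore assume $V(\bar x)\leq U(\bar y)$. Since $\bar x$ is an average of elements of $\mathcal A$, some unit vector $z\in\mathcal A$ has $V(z)\leq V(\bar x)$.

Let $0<\lambda<1$. Then $F(\bar x+\lambda z)\leq t$. Using $V(\bar y)\leq0$, we obtain
\[
 V(\bar y+\lambda z)\leq\lambda V(\bar y)+\lambda U(\bar y)
 =\lambda GZ(\bar y)\leq\lambda GZ(\bar y+\lambda z).
\]
Thus $F(\bar y+\lambda z)\geq t'-\lambda G$, and the two sums have targets at least $(1-\lambda)G$ apart.

Let $m$ be an integer nearest to $(1+u)/2$, so that $1\leq m<1+u$. If $\lambda<1-m/(1+u)$, the gap exceeds $2m\eps$. By nonnegativity, the segment between the sums has norm at least $\lambda$. Parts (a) and (b) of Lemma~\ref{lem:angles} give $\norm{\bar x-\bar y}\geq\lambda m\,\theta(\eps)$. To finish, let $\lambda$ increase to $1-m/(1+u)$ and note that
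\[
 m\Bigl(1-\frac m{1+u}\Bigr)=\frac{1+u}4-\frac{(m-(1+u)/2)^2}{1+u}\geq\frac u4.\qedhere
\]
\end{proof}

\subsubsection{The binary search}
We prove (i), and may assume $\theta=\theta(\eps)>0$. Maintain an interval $[l,r]\subseteq[F_-,F_+]$, initially equal to $[F_-,F_+]$, and write its length as $2\eps(1+u)$. If $u\leq\eta$, return its midpoint. Otherwise set
\[
 t=l+\eps u/2,\qquad t'=r-\eps u/2,\qquad\text{so that}\qquad t'-t=2\eps(1+u/2).
\]
By Lemma~\ref{lem:hull} and the separating hyperplane theorem, there are a real unit vector $h$ and a number $\tau$ with
\[
 \ip hx\leq\tau-\frac{u\theta}{16}\quad(x\in\mathcal A),\qquad
 \ip hx\geq\tau+\frac{u\theta}{16}\quad(x\in\mathcal B).
\]
Estimate $\ip h{x_p}$ on fresh copies by Lemma~\ref{lem:counts}. If the estimate exceeds $\tau$, replace $l$ by $t$. Otherwise replace $r$ by $t'$. Whenever the estimation error is less than $u\theta/16$, this step keeps $F(p)$ in the interval.

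In either case $u$ becomes $3u/4$. The number of rounds and the successive values of $u$ are therefore known in advance. Number the rounds backward as $i=1,2,\dots$, so that round $i$ has $u_i>\eta(4/3)^{i-1}$. Give this round
\[
 n_i=\left\lceil\frac{512}{u_i^2\theta^2}\log\frac{2^{i+2}}\beta\right\rceil
\]
copies. It then fails with probability at most $2^{-i}\beta$. Hence the final error is at most $(1+\eta)\eps$ with probability at least $1-\beta$.

The separation of the hulls is at most $2$, so $u_i\theta\leq16$ and the ceiling at most doubles $n_i$. The total number of copies is at most
\[
 \frac{1024}{\eta^2\theta^2}\sum_{i\geq1}\Bigl(\frac9{16}\Bigr)^{i-1}\log\frac{2^{i+2}}\beta
 =O\!\left(\frac{\log(1/\beta)}{\eta^2\theta^2}\right).
\]

\subsubsection{A class on which mixtures are harder than pairs}
We prove (ii). The construction uses graphs of polynomials over a finite field, a standard source of nearly orthogonal vectors~\cite{devore}, together with the limited independence of their values.

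Fix $0<\gamma\leq\min\{\eta,1/7\}$. Let $k=\lfloor1/(49\gamma^2)\rfloor$, and let $Q\geq2k/\eta^2$ be prime. Use counting measure on $\mathbb F_Q^2$ together with two further points, whose basis vectors are $e_0$ and $e_1$. Consider the polynomials $f$ over $\mathbb F_Q$ of degree at most $2k$ whose coefficient of $y^{2k}$ is $0$ or $1$. Call this coefficient the type $j(f)$, and define
\[
 v_f=\frac1{\sqrt Q}\sum_{y\in\mathbb F_Q}\ket{y,f(y)},\qquad q_f=v_f+\gamma e_{j(f)}.
\]
All $q_f$ have mass $\sqrt Q+\gamma$. Let $\C$ be their convex hull, rescaled to unit mass, and let $\phi=e_1$. Then $R=\gamma/(\sqrt Q+\gamma)$, and the target of a convex combination is $R$ times its weight on type $1$. Set $\eps=(1-\eta)R/2$.

\paragraph{Many copies are needed.}
For a uniformly random polynomial of either type, the values at any $2k$ distinct points are independent and uniform. Each matrix entry of $(\ket{v_f}\bra{v_f})^{\otimes k}$ depends on at most $2k$ values of $f$. The average of this operator is therefore the same for both types.

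The states $x_{q_f}^{\otimes k}$ and $v_f^{\otimes k}$ have trace distance $\sqrt{1-(1+\gamma^2)^{-k}}\leq\gamma\sqrt k\leq1/7$. Hence the averaged $k$-copy states of the two types have trace distance at most $2/7<1/3$. An estimate with error less than $R/2$ reveals the type. Since $(1+\eta)\eps<R/2$, it follows that
\begin{equation}\label{eq:many}
 K^*\bigl((1+\eta)\eps,1/3;\C\bigr)\geq k+1\geq\frac1{49\gamma^2}.
\end{equation}

\paragraph{Separated pairs are far apart.}
Distinct polynomials agree at no more than $2k$ points, so $0\leq\ip{v_f}{v_{f'}}\leq\eta^2$ for $f\neq f'$. For all real coefficients $a_f$, this implies
\begin{equation}\label{eq:gram}
 \Bigl|\,\bigl\lVert\textstyle\sum_fa_fv_f\bigr\rVert-\norm a_2\Bigr|\leq\eta\norm a_1.
\end{equation}
Let $q=\sum_f\lambda_fq_f$ and $q'=\sum_f\lambda'_fq_f$ be convex combinations whose targets differ by more than $2\eps$, ordered so that $c:=\norm q/\norm{q'}\leq1$. There is a type $j$ on which $\lambda$ has weight more than $1-\eta$ and $\lambda'$ has weight less than $\eta$. Let $\lambda^j$ be the restriction of $\lambda$ to this type, and put $\Delta=\norm{q-cq'}$.

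The coordinate $e_j$ gives $\Delta\geq\gamma(1-2\eta)\geq\gamma/2$. By~\eqref{eq:gram},
\[
 \Delta\geq\norm{\lambda-c\lambda'}_2-2\eta\geq\norm{\lambda^j}_2-3\eta,\qquad
 \norm q\leq\norm\lambda_2+\eta+\gamma\leq\norm{\lambda^j}_2+3\eta.
\]
Thus $\norm q\leq\Delta+6\eta$, and
\[
 \angle(q,q')\geq\norm{x_q-x_{q'}}=\frac\Delta{\norm q}\geq\frac\Delta{\Delta+6\eta}\geq\frac\gamma{13\eta}.
\]
Hence $\gamma\leq13\eta\,\theta(\eps)$. Substituting this in~\eqref{eq:many} proves the stated bound, and letting $\gamma\to0$ makes the cost arbitrarily large.\qed

The proof of~\eqref{eq:many} uses only the generators $q_f$ and applies to every tolerance below $R/2$. Generators of different types have overlap at most $\eta^2\leq1/16$. This justifies the remark on nonconvex classes in Section~\ref{sec:twopoint}.

\subsection{Proof of Theorem~\ref{thm:queries}: Coherent query complexity}

\paragraph{Upper bound.}
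Assume $R>2\eps$ and $\chi_\C(\eps/4)<\infty$. Take $b=\eps/4$ in the achievability proof of Theorem~\ref{thm:main}. Then $\delta=\eps/(4\sqrt{\chi_\C(b)})$, and $\delta\leq1$ because $s\norm{g_-}\geq R-b$. That proof needs only estimates satisfying~\eqref{eq:good}.

Amplitude estimation~\cite[Theorem~12]{bhmt} uses $O(n)$ calls to estimate an outcome probability $a$ within $2\pi\sqrt{a(1-a)}/n+\pi^2/n^2$, with probability at least $8/\pi^2$. On this event the square root of the estimate is within $3\pi/n$ of $\sqrt a$. Taking $n=\lceil3\pi/\delta\rceil$ and the median of $O(\log(1/\beta))$ runs for each projector gives~\eqref{eq:good} with probability at least $1-\beta$.

\paragraph{Lower bound.}
We show that, for $\eps<R/4$,
\begin{equation}\label{eq:query-lower}
 T^*(\eps,\beta;\C)\geq\frac{\log(1/\beta)}{24e\,\theta(2\eps)}.
\end{equation}
Take two admissible states at angle $\alpha$ whose targets differ by more than $4\eps$. Let $x(z)$, $0\leq z\leq\alpha$, be the arc between them. The target is monotone along this arc. After reversing the arc if necessary, $\abs{F(x(z))-F(x(0))}>2\eps$ for all $z\in[\alpha/2,\alpha]$.

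Let $U_z$ be a fixed preparation of $x(0)$ followed by the rotation through angle $z$ in the plane of the arc. For a successful protocol with $T$ calls, let $P(z)$ be the probability that its output on $U_z$ is within $\eps$ of $F(x(0))$. Then $P$ is a trigonometric polynomial of degree at most $2T$, with $0\leq P\leq1$ on $\R$. Also $P(0)\geq2/3$, and $P\leq\beta$ on $[\alpha/2,\alpha]$.

Interpolate $P$ at the $j$ nodes $\alpha(j+i)/(2j)$, $1\leq i\leq j$. The absolute values of the Lagrange weights at $0$ sum to at most
\[
 \sum_{i=1}^j\frac{(2j)^{j-1}}{(i-1)!\,(j-i)!}=4^{j-1}\frac{j^j}{j!}\leq(4e)^{j-1}.
\]
Bernstein's inequality gives $\abs{P^{(j)}}\leq(2T)^j$, so the interpolation error at $0$ is at most $(2T\alpha)^j/j!$. Therefore
\[
 \frac23\leq\beta(4e)^{j-1}+\Bigl(\frac{2eT\alpha}j\Bigr)^j.
\]
Choose the largest $j\geq1$ with $\beta(4e)^{j-1}\leq1/3$. Then $4j\geq\log(1/\beta)$ and $T\geq j/(6e\alpha)$. Letting $\alpha$ tend to $\theta(2\eps)$ proves~\eqref{eq:query-lower}.

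If $\chi_\C(130\eps)>0$, then $\eps<R/4$, and Proposition~\ref{prop:dual} at tolerance $2\eps$ gives the general lower bound. For $\N_\rho$, use~\eqref{eq:ball-theta} at tolerance $2\eps$ for the lower bound, and $\chi_{\N_\rho}(\eps/4)\leq s^2\sigma^2\leq36\chi_\rho$ for the upper bound.\qed

\subsection{Proof of Proposition~\ref{prop:examples}: Two global rates}

For (a), the class is $\N_{\pi/2}$. With the given weights,
\[
 s^2=\frac1{\min_i\nu_i},\qquad \frac{WR^2}4\leq\max_\pm\norm{\phi-F_\pm}^2\leq WR^2.
\]
The product of the two quantities is invariant under rescaling $\nu$. Equation~\eqref{eq:ssigma} and Theorem~\ref{thm:ball} give the rate.

For the upper bound in (b), let $L=(4/\eps)^{1/m}$ and $g=(\phi-t)\one_{\{\abs y\leq L\}}$, where $t\in\{F_-,F_+\}\subseteq[0,1]$. Markov's inequality bounds the bias by $\eps/4$. Hence $\chi_\C(\eps/4)=O(S^2\eps^{-d/m})$, and Theorem~\ref{thm:main} applies.

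For the lower bound, let $S_0^{-2}$ be the volume of $\{y_1>0,\ \abs y^m\leq1/2\}$. Let $p$ be uniform on a subset of this half-ball of volume $S^{-2}$. Let $p_1$ be uniform on $\{y_1<0,\ \abs y^m\leq1/(6\eps)\}$, so that $\norm{p_1}\leq S$ and $\norm{p_1}^2=O(\eps^{d/m})$. Both $p$ and $p'=(1-3\eps)p+3\eps p_1$ belong to $\C$, and their targets differ by $3\eps$. Since $p$ and $p_1$ are orthogonal,
\[
 \tan^2\angle(p,p')\leq\frac{36\eps^2\norm{p_1}^2}{S^2}=O\bigl(S^{-2}\eps^{2+d/m}\bigr).
\]
Lemma~\ref{lem:angles}(c) completes the proof.\qed

\end{document}
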